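\documentclass[preprint]{elsarticle}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Price of Anarchy Bound in \\ Two-Class Preemptive Priority Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that identical customers may buy preemptive-resume priority in a stable, unobservable, two-class $M|G|1$ queue whose service times have finite variance. Chamberlain and Starobinski showed that the price of anarchy, measured in mean wait time, is at most $4/3$ and that this bound is tight. We give a short proof, in which the bound follows from one identity and the inequality $\phi(1-\phi)\le 1/4$. It needs no derivatives, no knowledge of the social optimum, and no case analysis. The same change of variable recovers their classification of the equilibria.
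\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{section:introduction}

Many computing services let an urgent job interrupt the one in progress. When this privilege is for sale, each customer weighs the fee against its own delay and ignores the delay it causes to others. The price of anarchy measures how much welfare can be lost as a result.

Hassin and Haviv \cite[pp.~83--85]{HH} treat the purchase of priority under exponential service. Chamberlain and Starobinski \cite{CS} allow general service times, classify the equilibria, and establish a tight bound of $4/3$ on the price of anarchy. Their later work \cite{CSrevenue} studies revenue in the same model. The proof in \cite{CS}, which is the only one we know of, differentiates the mean wait time to locate its extreme points. It then substitutes these points to obtain closed forms involving a $3/2$ power, separates three ranges of the service variance, and maximizes over the load and the variance. In this paper, we show that none of these steps is needed.

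The model is that of \cite{CS}. Customers arrive as a Poisson process of rate $\lambda$, and the load is $\rho=\lambda/\mu\in(0,1)$. Service times are i.i.d.\ with mean $1/\mu$ and finite second moment $K/\mu^2$, so that $K\ge1$. Without seeing the queue or its own service time, each customer either pays a fee $C\ge0$ to enter the \emph{premium} class or stays in the \emph{ordinary} class. Premium customers have preemptive-resume (PR) priority, and each class is served first-come first-served (FCFS). Waiting costs one unit per unit time. The \emph{state} $\phi\in[0,1]$ is the probability with which customers pay.

Our proof changes variable from $\phi$ to the premium class's share $t$ of the mean workload, which satisfies $0\le t\le\phi$. The mean wait time then becomes the FCFS wait time multiplied by
\[
1+\Bigl(\frac2K-1\Bigr)(1-\phi)\,t .
\]
Since $(1-\phi)t\le1/4$, the bound of $4/3$ follows at once. The whole argument consists of Equations \eqref{eq:waits}--\eqref{eq:scaled}, Lemma~\ref{lemma:identity}, and the proof of Theorem~\ref{thm:poa}. Its only outside input is the textbook formula for class wait times, which is also the starting point of \cite{CS}. The upper bound does not use the classification of equilibria, which we rederive for completeness.

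The theorems below are due to \cite{CS}, and our contribution is the proof. Two earlier ideas are close to it. Haviv \cite{Haviv} shows that when preemptive priority levels are drawn by lottery, the mean sojourn time lies between those of FCFS and of preemptive last-come first-served (LCFS-PR). Lemma~\ref{lemma:identity} is a two-class counterpart, with a bound on the weight of LCFS-PR. Also, the passage from a loss of $1/4$ to a ratio of $4/3$ is familiar from selfish routing with affine costs \cite{RT,CSS}.

\section{Equilibrium Analysis}
\label{section:equilibrium}

A customer's wait time is its time in the system less its own service time, and so includes interruptions. Let
\[
V\triangleq\frac{K\rho}{2\mu(1-\rho)}
\]
be the mean workload given by the Pollaczek--Khinchine formula, which is also the mean wait time under FCFS. For an $M|G|1$-PR queue whose two classes have the same service distribution and loads $\phi\rho$ and $(1-\phi)\rho$, the classical formulas \cite[p.~175]{CMM} for the premium and ordinary wait times read
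\begin{equation}
E[W_p]=\frac{K\phi\rho}{2\mu(1-\phi\rho)},\qquad
E[W_o]=\frac{V+\phi\rho/\mu}{1-\phi\rho}.
\label{eq:waits}
\end{equation}
Indeed, premium customers see an FCFS queue of load $\phi\rho$. An ordinary customer stays until the work it finds, its own work, and the premium work arriving meanwhile are all done, which takes $(V+1/\mu)/(1-\phi\rho)$ on average. When a class is empty, its formula gives the wait time of a lone customer who joins it.

We now define
\begin{equation}
t\triangleq\frac{\phi(1-\rho)}{1-\phi\rho},\qquad\text{so that}\qquad
1-t=\frac{1-\phi}{1-\phi\rho}.
\label{eq:t}
\end{equation}
Dividing Equation \eqref{eq:waits} by $V$ gives
\begin{equation}
\frac{E[W_p]}{V}=t,\qquad
\frac{E[W_o]}{V}=\frac{1}{1-\phi\rho}+\frac{2t}{K}.
\label{eq:scaled}
\end{equation}

Let $C(\phi)\triangleq E[W_o]-E[W_p]$ be the time saved by paying. A state $\phi$ is an \emph{equilibrium} if no customer gains by switching class, that is, if $C\le C(\phi)$ whenever $\phi>0$ and $C\ge C(\phi)$ whenever $\phi<1$. It is \emph{pure} if $\phi\in\{0,1\}$ and \emph{mixed} otherwise. An equilibrium always exists: if neither pure state is one, then $C(1)<C<C(0)$, and $C(\phi)=C$ has a solution by continuity.

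\begin{lemma}
The function $C(\phi)$ is positive. For $K>2$, it is strictly decreasing when $\rho<(K-2)/(2K-2)$ and constant when $\rho=(K-2)/(2K-2)$. For all other $K$ and $\rho$, it is strictly increasing.
\label{lemma:cost}
\end{lemma}

To see this, substitute $1/(1-\phi\rho)=1+t\rho/(1-\rho)$ into Equation \eqref{eq:scaled}:
\[
\frac{C(\phi)}{V}=1+\Bigl(\frac{\rho}{1-\rho}+\frac2K-1\Bigr)t .
\]
As $\phi$ goes from $0$ to $1$, $t$ increases strictly from $0$ to $1$. The coefficient of $t$ exceeds $-1$ and has the sign of $(2K-2)\rho-(K-2)$, which proves the lemma. \qed

\medskip
For stability we use the notion of Maynard Smith \cite{MS}.

\begin{definition}
An equilibrium $\phi$ is an \emph{evolutionarily stable strategy (ESS)} if, for every best response $\psi\ne\phi$ to $\phi$, playing $\phi$ costs strictly less than playing $\psi$ in state $\psi$.
\end{definition}

\begin{theorem}[\cite{CS}]
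In the two-class $M|G|1$-PR queue, let $m$ and $M$ be the minimum and maximum of $C(\phi)$ on $[0,1]$, and suppose that $C\notin\{m,M\}$.
\begin{enumerate}
\item For $C<m$, the only equilibrium is $\phi=1$.
\item For $C>M$, the only equilibrium is $\phi=0$.
\item For $m<C<M$ and decreasing $C(\phi)$, the only equilibrium is the unique solution $\phi_e\in(0,1)$ of $C(\phi_e)=C$.
\item For $m<C<M$ and increasing $C(\phi)$, the equilibria are $0$, $1$, and $\phi_e$.
\end{enumerate}
In these four cases every pure equilibrium is an ESS, and $\phi_e$ is an ESS in case~3 but not in case~4.
\label{thm:equilibria}
\end{theorem}

In cases 1 and 2, one class is strictly cheaper in every state. In cases 3 and 4, Lemma~\ref{lemma:cost} and continuity show that $C(\phi)=C$ has exactly one solution, which is the only mixed equilibrium. In case~3 we have $C(1)<C<C(0)$, so neither pure state is an equilibrium. In case~4 both inequalities are reversed, so both pure states are equilibria.

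Each pure equilibrium found above is the only best response to itself, and hence is an ESS. Against $\phi_e$, every $\psi\neq\phi_e$ is a best response. In state $\psi$, the cost of playing $\phi_e$ minus that of playing $\psi$ equals $(\phi_e-\psi)\bigl(C(\phi_e)-C(\psi)\bigr)$. This is negative in case~3 and positive in case~4. \qed

\medskip
In \cite{CS}, stability is phrased as the absence of another equilibrium that is a best response. The conclusions are the same under that wording, since only in case~4 is there more than one equilibrium, and there only $\phi_e$ has other best responses.

\section{Social Welfare Analysis}
\label{section:welfare}

Fees are transfers and every customer is served, so the social cost of a state is its mean wait time $E[W]=\phi E[W_p]+(1-\phi)E[W_o]$.

\begin{lemma}
Let $\theta\triangleq(1-\phi)t$. In every state $\phi\in[0,1]$,
\begin{equation}
\frac{E[W]}{V}=1+\Bigl(\frac2K-1\Bigr)\theta
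\qquad\text{and}\qquad 0\le\theta\le\frac14 .
\label{eq:identity}
\end{equation}
\label{lemma:identity}
\end{lemma}

To prove this, we average the two expressions in Equation \eqref{eq:scaled} and use the formula for $1-t$ in Equation \eqref{eq:t}:
\[
\frac{E[W]}{V}=\phi t+(1-t)+\frac2K(1-\phi)t=1+\Bigl(\frac2K-1\Bigr)(1-\phi)t .
\]
Since $1-\rho\le1-\phi\rho$, we have $0\le t\le\phi$. Hence $0\le\theta\le\phi(1-\phi)\le1/4$. \qed

\medskip
The lemma has a simple reading. The mean wait time under LCFS-PR is $2V/K$, so $E[W]$ is a weighted average of the FCFS and LCFS-PR wait times, with weight $\theta$ on the latter. That weight is at most $\phi(1-\phi)$, the probability that of two given customers the earlier is ordinary and the later is premium.

\subsection{Price of Anarchy}
\label{subsection:poa}

\begin{definition}
Given $\mu$, $\rho$, $K$, and $C$, let $\mathcal E$ be the set of equilibria. The \emph{price of anarchy} is
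\[
PoA=\frac{\max_{\phi\in\mathcal E}E[W]}{\min_{\phi\in[0,1]}E[W]} .
\]
\end{definition}

\begin{theorem}[\cite{CS}]
For every load $\rho\in(0,1)$, every finite $K\ge1$, and every fee $C\ge0$, the two-class $M|G|1$-PR queue has $PoA<4/3$. No smaller constant is valid for all such parameters.
\label{thm:poa}
\end{theorem}

Since $K\ge1$, we have $-1<2/K-1\le1$. By Lemma~\ref{lemma:identity}, all values of $E[W]/V$ therefore exceed $3/4$, and any two of them differ by at most $1/4$. The ratio of any two is thus less than
\[
1+\frac{1/4}{3/4}=\frac43 .
\]

For tightness, take any fee $C\ge C(0)$. Then $\phi=0$ is an equilibrium, and its mean wait time is $V$. Now let $\rho\to0$ and $K\to\infty$, using for instance gamma service times. In the state $\phi=1/2$ we have $t\to1/2$ and $\theta\to1/4$, so $E[W]/V\to3/4$. Hence $PoA\to4/3$. \qed

\medskip
This completes the proof of the main result. Although it did not require the social optimum, the finer statements of \cite{CS} can also be read from Lemma~\ref{lemma:identity}.

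\begin{corollary}
Let $s=\sqrt{1-\rho}$ and $\theta^*=s^2/(1+s)^2$. The socially optimal states are $0$ and $1$ if $K<2$, all states if $K=2$, and $\phi^*=1/(1+s)$ if $K>2$. For fixed $\rho$ and $K$,
\[
\max_{C\ge0}PoA=
\begin{cases}
1+(2/K-1)\,\theta^*, & K\le2,\\[2pt]
\bigl(1+(2/K-1)\,\theta^*\bigr)^{-1}, & K\ge2 .
\end{cases}
\]
\label{cor:exact}
\end{corollary}

Indeed, $\theta=s^2\phi(1-\phi)/(1-\phi\rho)$ vanishes exactly at the pure states. Expanding the right-hand side with $s^2=1-\rho$ verifies that
\[
1-\phi\rho=(1+s)^2\phi(1-\phi)+\bigl(1-(1+s)\phi\bigr)^2 ,
\]
so $\theta\le\theta^*$, with equality exactly at $\phi^*$. Every state $\phi$ is an equilibrium under the fee $C(\phi)>0$. The largest $PoA$ is therefore the ratio of the largest to the smallest value of $E[W]$, and Equation \eqref{eq:identity} gives both claims. \qed

\medskip
As $\rho\to0$, $\theta^*$ increases to $1/4$. The supremum of the $PoA$ over fees and loads is thus $(3K+2)/(4K)\le5/4$ for $K\le2$, and $4K/(3K+2)$ for $K\ge2$. As $\rho\to1$, $\theta^*$ tends to $0$ and the $PoA$ tends to $1$.

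\section{Comparison to the Non-Preemptive (NP) Queue}

The variable $t$ also isolates the effect of preemption. Without preemption, the class wait times are \cite[p.~164]{CMM}
\[
E[W_p]=\frac{(1-\rho)V}{1-\phi\rho},\qquad E[W_o]=\frac{V}{1-\phi\rho}.
\]
By Equation \eqref{eq:t}, the two classes contribute $tV$ and $(1-t)V$ to the mean wait time. So $E[W]=V$ in every state and $PoA=1$, as noted in \cite{CS}. The term $(2/K-1)\theta$ in Equation \eqref{eq:identity} is therefore exactly the relative change in mean wait time caused by preemption. In a mixed state, preemption hurts if $K<2$ and helps if $K>2$, in either case by at most one quarter.

\section{Conclusions}

We gave a short proof of the tight $4/3$ bound on the price of anarchy of the two-class $M|G|1$-PR queue with identical customers. Written in terms of the premium share of the workload, the mean wait time moves from its FCFS value at most a quarter of the way toward its LCFS-PR value. The bound is a consequence of this fact alone. It therefore applies to the ratio of mean wait times in any two states, whether or not they are equilibria.

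\end{document}
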